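# Error Correction Gives Away the Key of a Segment Watermark

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-bit watermarks hide a user ID in text generated by a large language model (LLM). The segment watermark of Qu et al. encodes the ID with a Reed–Solomon code over $q$ symbols and gives each symbol its own secret green lists. The best known attack needs enough accounts with known IDs to cover the victim's symbols, which takes order $q$ accounts.

We ask what an attacker gains from text written by users whose IDs it does *not* know. Without the code, order $q$ known IDs remain necessary. With the code, **two** known IDs and sufficiently long texts from $(1+o(1))q\ln q$ anonymous users reveal the key, and both counts are optimal. We then treat arbitrary codes of fixed length, linear or not. If a code of distance $d$ and length at least $3(d-1)$ is a factor $D$ below the Singleton bound, then $O(D^{1/(d-1)}\log q)$ known IDs suffice to identify almost every user. This is tight up to the logarithm. In particular, resisting order $q$ known IDs requires asymptotically twice the redundancy that error correction alone requires.

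## 1 Introduction

A provider that embeds user IDs in generated text can trace harmful content to its source. This is safe only if outsiders can neither read the ID from a text nor write a text that carries someone else's ID.

Qu et al. [1] split the ID into segments with $q$ possible values each. The previous token selects a segment, and a keyed hash of that token and the segment's value selects a green list. Since the lists are independent, a list by itself says nothing about the value it stands for. To withstand edits, the scheme also adds Reed–Solomon parity segments.

**Limitations of existing attacks.** Batorski, Spurek and Swoboda [2] frame chosen users by combining the green lists of accounts with known IDs. They find that the scheme of [1] falls only to coalitions large enough to cover the target's symbols. Every attack confined to its own accounts needs $\Omega(q)$ of them (Theorem 4.4).

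**Our work.** Known IDs are scarce, whereas text from unidentified users is plentiful. We ask: *how many known IDs does an attacker need when anonymous text is free, and how does the answer depend on the code?* Our contributions are as follows.

- **Two known IDs suffice.** Each anonymous user gives linear equations for the meanings of the green lists. After about $q\ln q$ users, two known IDs select a unique solution (Theorem 4.2). For the default 20-bit parameters of [1], 500 anonymous users are enough.
- **The code causes the leak.** Removing either the code or the anonymous text raises the requirement to $\Omega(q)$ known IDs. One known ID is not enough (Theorem 4.4).
- **No public code avoids the leak for free.** We prove a Singleton-type bound relating payload, distance and the number of known IDs that a code withstands. A construction matches it up to a logarithm (Theorem 4.5).

## 2 Background and Related Work

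### 2.1 The segment watermark

Let $q=2^m$, and let $C\subseteq\mathbb F_q^n$ be a public code of minimum distance $d$. Put $k=n-d+1$ and $t=\lfloor(d-1)/2\rfloor$. Any $k$ symbols determine a codeword, so $|C|\le q^k$. Codes that attain this Singleton bound, such as Reed–Solomon codes, are called MDS. We identify an ID with its codeword, so the payload is $b=\log_2|C|$ bits.

The key determines a map $M:V\to[n]$ from the vocabulary to the segments. It also determines a green list $G(u,a)\subset V$, in the sense of [3], for each token $u$ and value $a$. As in [1], we model the hash as a random oracle. The lists are then independent uniform subsets of size $|V|/2$, and they are independent of $M$.

**Embedding.** After token $u$, the provider adds a bias $\delta>0$ to the logits of $G(u,x_{M(u)})$, where $x\in C$ is the user's ID.

**Extraction.** Each bigram $(u,v)$ votes, in segment $M(u)$, for every $a$ with $v\in G(u,a)$. The winning values form a word, and we take ties to be broken at random. The output is the codeword within distance $t$ of this word, if there is one.

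### 2.2 Related attacks

**Watermark stealing.** Jovanović, Staab and Vechev [4] learn green lists by comparing watermarked text with a base model. Our first step uses their idea. In a segment watermark, one must also find out which value each stolen list encodes.

**Targeted framing.** The spoofing analysis in [1] treats the hash as a function of the whole ID, although the scheme hashes individual segment values. The attack of [2], which is the closest work to ours, exploits the resulting shared lists. It also turns recovered lists into paraphrases, a problem we do not study. Our lower bounds use the same kind of symmetry argument as theirs.

**Differences with attacks on permuted codes.** Blackwell and Wootters [5] distinguish secretly relabeled Reed–Solomon codewords from random words by the rank of an indicator matrix. Boyle et al. [6] independently obtained similar results. Noisy versions underlie the pseudorandom codes of [7], for which [8] gives concrete distinguishers. We borrow the linearization of [5]. We go on to determine all its solutions and recover the relabeling from an optimal number of samples. The danger of encoding before encrypting is also familiar from GSM [9].

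## 3 Problem Formulation

### 3.1 Problem definition

The attacker sees text from $\ell$ *known* users, together with their IDs, and from $N$ *anonymous* users. All IDs are independent and uniform in $C$. The attacker knows the base model and the prompts. It has no access to the key, the extractor or the watermarked logits. Generation may be greedy or multinomial.

Short texts may reveal nothing, so we need a condition on the observed text. Independently of the key, the attacker fixes a set $U\subseteq V$ and, for each $u\in U$, a set $W_u$ of $L$ tokens. The bigrams $(u,v)$ with $v\in W_u$ are its *probes*.

**Definition 3.1 (Coverage).** Fix $\Lambda>0$ and $0<\gamma\le1$. Let $P_i$ and $Q_i$ be the conditional probabilities, without and with the watermark, that step $i$ of a user's text completes a given probe. The text *exposes* that probe if
$$\sum_i|Q_i-P_i|\ \ge\ \max\Big(\Lambda,\ \gamma\sum_iQ_i\Big).$$
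*Coverage* holds if $M(U)=[n]$ and every observed user exposes every probe.

For example, consider multinomial sampling in which the green list has base probability in $[1/4,3/4]$ at the relevant steps. Then $|Q_i-P_i|\ge\gamma\max(P_i,Q_i)$ for $\gamma=(1-e^{-\delta})/4$. A probe is therefore exposed once $\sum_iP_i\ge\Lambda/\gamma$.

### 3.2 Attack goals

**Reading.** Given text from a fresh uniform user, output that user's ID.

**Framing.** Given a fresh uniform ID and none of its text, output a text from which the provider extracts that ID.

## 4 Methodology

### 4.1 Design insights

A stolen green list acts as a label for a segment value. An anonymous user thus reveals a codeword after a secret substitution in each coordinate. If every word is a codeword, all substitutions are equally plausible.

Parity checks break this symmetry. If we introduce one unknown for the value of each label, every anonymous user gives $n-k$ linear equations. With one parity check, the solutions can still be twisted by any additive map of $\mathbb F_q$. A second check, which is needed to correct even one error, typically leaves only the maps $x\mapsto\lambda x+c$ with $\lambda\in\mathbb F_q$ and $c\in C$. Two known IDs determine $\lambda$ and $c$.

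### 4.2 Design details of the attack

*Step I: compute labels.* For each user, declare a probe green if it occurs more than $\sum_iP_i$ times. The user's *label* at $u$ is the subset of $W_u$ declared green.

*Step II: find the segments.* Each $u\in U$ partitions the anonymous users by their labels. Put tokens that induce the same partition into one class, and keep one representative of each class.

*Step III: solve.* For each ordering $u_1,\dots,u_n$ of the representatives, introduce an unknown in $\mathbb F_q$ for every label at every $u_j$. Require each anonymous user's $n$ unknowns to satisfy the parity checks of $C$. Require each known user's unknowns to equal that user's codeword. Output a consistent ordering and its solution. A label at another token inherits its value, through any user carrying it, from that token's representative.

Step III solves at most $n!$ linear systems in $nq$ unknowns. The default in [1] is $n=6$.

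### 4.3 Theoretical analysis

We say that the labels are *correct* if the following all hold:

- $M(U)=[n]$;
- every observed user $x$ has label $G(u,x_{M(u)})\cap W_u$ at each $u\in U$;
- $G(u,a)\cap W_u\not\subseteq G(u,a')$ whenever $u\in U$ and $a\ne a'$.

**Lemma 4.1.** With $N'$ observed users, the probability that coverage holds but the labels are not correct is at most
$$N'|U|L\,e^{-\gamma\Lambda/4}+|U|q^2(3/4)^L.$$

Thus $\Lambda$ and $L$ need only be logarithmic in the other parameters. The proof is in Appendix A.

A linear code is *full* if no rescaling of its coordinates gives it a generator matrix over a proper subfield. Standard Reed–Solomon codes with $2\le k\le n-2$ and $q\ge8$ are full (Appendix E).

An *automorphism* of $C$ is a map $g:C\to C$ of the form $(gx)_j=\lambda_j\tau(x_{\sigma(j)})$, where $\lambda_j\ne0$, $\tau$ is a field automorphism and $\sigma\in S_n$. A nonzero codeword is *asymmetric* if no automorphism with $\sigma\neq\mathrm{id}$ fixes it.

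**Theorem 4.2.** Let $C$ be a full linear MDS code with $2\le k\le n-2$, and put $w=k+1$. The following holds outside an event of probability at most
$$\varepsilon_N=\binom nw\left[(6wq+120w^2)\,e^{-N(q-1)/q^2}+2^{wq}\left(\frac{1+e^{-(k-1)/w}}2\right)^{N}\right].$$
If the labels are correct and two known IDs have an asymmetric difference, then the attack outputs $M(u)$ and $G(u,a)\cap W_u$ for all $u\in U$ and $a\in\mathbb F_q$.

Two random IDs have an asymmetric difference with probability at least $1-2\,n!/\sqrt q$. If $M$ is public, any two distinct IDs suffice.

The proof is in Appendix B. For fixed $n$, we have $\varepsilon_N\to0$ when $N=q\ln q+\omega(q)$. This threshold is sharp. If $N=q\ln q-\omega(q)$, the coupon collector's theorem shows that, with high probability, some value of the first segment belongs to no observed user. The lists of that value are independent of the attacker's view.

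**Corollary 4.3.** When the attack succeeds, it reads every user whose labels are correct. If $W_u=U$ for all $u$, it also frames the target, except with additional probability $L^2(3/4)^{L-2}$. If moreover $U=V$, it holds all of $M$ and $G$, and can sample from exactly the target's text distribution.

The next result shows that each ingredient is needed.

**Theorem 4.4.** The following bounds hold for every attacker, even one given $M$ and the complete green lists used by each observed user.

1. Without a code, that is, for $C=\mathbb F_q^k$, reading and framing succeed with probability at most $((\ell+1)/q)^k$, for every $N$.
2. For a linear MDS code and $\ell=1$, they succeed with probability at most $1/(q-1)+q^{-k}$, for every $N$.
3. For an MDS code and $N=0$, framing succeeds with probability at most $\binom nk\binom{n-t}k^{-1}((\ell+1)/q)^k$.

These two results are proved in Appendices A and D.

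### 4.4 Security analysis of arbitrary codes

A provider might replace Reed–Solomon by a nonlinear code, or by a smaller one. The next theorem determines how much this can help.

**Theorem 4.5.** Let $C$ be any code of length $n$ and distance $d\ge2$ over $q$ symbols, with $k=n-d+1\ge2$. Put
$$D=q^k/|C|,\qquad s=\min(d-1,\lfloor k/2\rfloor).$$

1. For every $\varepsilon>0$ there is a constant $c=c(n,\varepsilon)$ with the following property. Suppose the attacker is given correct labels, and every codeword occurs among the anonymous users. Then $\ell\ge cD^{1/s}\log_2q$ known IDs suffice to read a fresh user with probability at least $1-\varepsilon$.
2. Suppose $k\ge2(d-1)$, so that $s=d-1$. Let $q=q_1q_2$, where $q_1\ge n$ and either $q_2\ge n$ or $q_2=1$. There is a code with $D=q_1^{d-1}$ for which every attacker reads with probability at most $(\ell+1)/D^{1/s}$.

Part 1 is proved in Appendix C and part 2 in Appendix D.

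**A Singleton bound for secrecy.** Suppose $k\ge2(d-1)$ and a code keeps the reading probability below $1/2$ against $\ell$ known IDs. Part 1 gives
$$b\ \le\ (n-d+1)\,m-(d-1)\log_2(\ell/m)+O_n(1).$$
Each doubling of $\ell$ therefore costs $d-1$ payload bits. The uncoded scheme withstands $\ell=\Omega(q)$. To match it, a code must satisfy $b\le(n-2(d-1))m+O_n(\log m)$, so it spends about $2(d-1)$ segments on redundancy instead of $d-1$. The case $q_2=1$ of part 2 attains this.

**A repair.** These bounds concern public encodings. Suppose the provider applies a secret random permutation to the IDs before encoding them. Given the observed text and the known IDs, this permutation remains uniform on the other IDs. Reading and framing then succeed with probability at most $(\ell+1)/2^b$. The repair does not hide the labels, so texts by the same user remain linkable.

## 5 Concrete Parameters

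**Two known IDs replace dozens or hundreds.** The table evaluates our bounds for the two $[6,4]$ codes that [1] uses for 20-bit and 32-bit messages. We take standard evaluation points and randomly assigned IDs. The success probabilities assume correct labels and include the chance that the two known IDs have an unsuitable difference (Appendix E).

| | $b=20$, $q=32$ | $b=32$, $q=256$ |
|---|---|---|
| Known IDs for 90% framing, without anonymous text | at least 23 | at least 189 |
| Known IDs for 90% framing, without the code | at least 31 | at least 249 |
| **Known IDs in our attack** | **2** | **2** |
| Anonymous users giving $\varepsilon_N<0.008$ | 500 | 4100 |
| Success probability of our attack | above 90% | above 97% |

**Scope.** These figures are proved bounds, and we ran no experiments. Coverage requires far more than one 200-token paragraph per user. The constant in Theorem 4.5 is large, so that theorem is informative only for large $q$. We do not determine its optimal exponent when $k<2(d-1)$.

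## 6 Conclusion

The parity checks that protect a segment watermark against edits also let an outsider work out what its green lists mean. Reed–Solomon encoding lowers the number of known IDs required from order $q$ to two. Other public codes of distance $d$ recover the lost secrecy only by giving up payload. IDs should therefore be encrypted before they are encoded.

## A Proofs of Lemma 4.1 and Corollary 4.3

*Proof of Lemma 4.1.* Fix the key, a user and a probe. Let $Y_i$ indicate that step $i$ completes the probe, and put $\Delta=\sum_i|Q_i-P_i|$. For a green probe, $Q_i\ge P_i$ at every step, and we set $\lambda=-\gamma/2$. Otherwise $Q_i\le P_i$ at every step, and we set $\lambda=\gamma/2$. In both cases a wrong declaration implies $\lambda\sum_i(Y_i-Q_i)\ge\gamma\Delta/2$.

Since $e^\lambda-1-\lambda\le\lambda^2$, successive conditioning gives
$$\mathbb E\exp\Big(\lambda\sum_i(Y_i-Q_i)-\lambda^2\sum_iQ_i\Big)\le1.$$
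If the probe is exposed and wrongly declared, the exponent is at least $\gamma\Delta/4\ge\gamma\Lambda/4$. Markov's inequality and a union bound give the first term.

A fixed set $Z$ lies inside a random green list with probability at most $2^{-|Z|}$, and it avoids the list with the same probability. For independent lists $G,G'$, therefore,
$$\Pr[G\cap W_u\subseteq G']\le\mathbb E\,2^{-|G\cap W_u|}=2^{-L}\sum_{Z\subseteq W_u}\Pr[Z\cap G=\emptyset]\le(3/4)^L.$$
A union bound gives the second term. ∎

*Proof of Corollary 4.3.* Only the framing claim needs an argument. For the target $x$, draw an arc $u\to v$ on $U$ whenever $v\in G(u,x_{M(u)})$. Fix $u\ne v$ and let $Z$ be the set of other vertices with an arc to $v$. There is no path of length two from $u$ to $v$ with probability at most $\mathbb E\,2^{-|Z|}=(3/4)^{L-2}$.

Outside the stated probability, the digraph is thus strongly connected. Output a walk that uses every arc. In each segment, the target's value receives a vote from every bigram. By the third condition on correct labels, every other value misses at least one. ∎

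## B Proof of Theorem 4.2

**Proof sketch.** We first show that equations satisfied by the sampled users hold on the whole code. We then classify the coordinatewise maps from the code to itself. The two known IDs exclude all of them except the identity.

For a set $R$ of $w$ coordinates, consider tuples $f=(f_j)_{j\in R}$ of functions $\mathbb F_q\to\mathbb F_2$. A codeword $x$ *satisfies* $f$ if $\sum_{j\in R}f_j(x_j)=0$. Call $f$ *valid* if every codeword satisfies it.

**Lemma B.1.** With probability at least $1-\varepsilon_N$, for every $R$, each tuple satisfied by all $N$ anonymous IDs is valid.

*Proof.* Fix $R$. After rescaling coordinates, $x_R$ is uniform subject to $\sum_{j\in R}x_j=0$. Valid tuples form a vector space, so it suffices to exclude invalid tuples of minimum weight in their coset. Here the weight $h\ge1$ is the total number of ones. Put $y=h/q$.

Suppose first that $y>1/2$. We use the Fourier analysis of linearity testing [10]. Put $F_j=(-1)^{f_j}$, and let $\Pi(\chi)=\prod_j\widehat F_j(\chi)$ for each additive character $\chi$. Then
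$$\mathbb E\prod_jF_j(x_j)=\sum_\chi\Pi(\chi).$$
If $\Pi(\chi)>0$, the functions $\operatorname{sign}(\widehat F_j(\chi))\chi$ describe a valid tuple. Its distance from $f$ is $\frac q2\sum_j(1-|\widehat F_j(\chi)|)$, which is at least $h$. Hence $\Pi(\chi)\le e^{-2y}$.

The AM–GM inequality and Parseval's identity give $\sum_\chi|\Pi(\chi)|^{2/w}\le1$. It follows that
$$\sum_\chi\Pi(\chi)\le e^{-2y(1-2/w)}\le e^{-(k-1)/w}.$$
A random ID therefore satisfies $f$ with probability at most $(1+e^{-(k-1)/w})/2$. There are at most $2^{wq}$ tuples, which gives the second term of $\varepsilon_N$.

Now suppose $y\le1/2$. The events $f_j(x_j)=1$ are pairwise independent, so exactly one occurs with probability at least $y-y^2$. Tuples of weight $h$ contribute at most
$$\binom{wq}he^{-Ny(1-y)}\le\zeta_h^{\,h},\qquad \zeta_h=\frac{ewq}h\,e^{-(N/q)(1-h/q)}.$$
Since $\ln\zeta_h$ is convex in $h$, we have $\zeta_h\le\zeta:=\max(\zeta_1,\zeta_{q/2})$. If $\zeta\le1/2$, the total is at most
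$$\zeta_1+2\zeta^2\le2\zeta_1+4\zeta_{q/2}^2.$$
If $\zeta>1/2$, the right side exceeds one and still bounds the probability. Finally, the right side is at most $(6wq+120w^2)e^{-N(q-1)/q^2}$. Summing over $R$ completes the proof. ∎

**Lemma B.2.** Let $\sigma\in S_n$, and let $f_j:\mathbb F_q\to\mathbb F_q$ be arbitrary functions. Suppose $F(x)=(f_j(x_{\sigma(j)}))_j$ maps $C$ into $C$. Then $g=F-F(0)$ is zero or an automorphism. If $\sigma=\mathrm{id}$, then $g$ is a scalar.

*Proof.* Write $C$ as $x_i=\sum_{j\le k}A_{ij}x_j$ for $i>k$. Write the reordered code, with coordinates $y_j=x_{\sigma(j)}$, in the same way with a matrix $A'$. All entries are nonzero by the MDS property.

Rescale coordinates so that the first row and first column of both matrices consist of ones, using the same rescaling on both sides if $\sigma=\mathrm{id}$. This does not affect the claim. Since $C$ is full, the entries of $A'$ generate $\mathbb F_q$ as a ring.

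The components of $g$ vanish at zero and satisfy
$$g_i\Big(\sum_jA'_{ij}y_j\Big)=\sum_jA_{ij}\,g_j(y_j)\qquad(y\in\mathbb F_q^k).$$
Taking a single nonzero $y_j$ gives $g_i(A'_{ij}y)=A_{ij}g_j(y)$. The first row and column show that all components equal one function $\psi$. The first row with two nonzero inputs shows that $\psi$ is additive.

Assume $\psi\neq0$. Consider the elements $c$ for which some $\tau(c)$ satisfies $\psi(cy)=\tau(c)\psi(y)$ for all $y$. They form a subring, on which $\tau$ is a ring homomorphism. This subring contains every $A'_{ij}$, so it is $\mathbb F_q$. Thus $\tau$ is a field automorphism and $\psi(y)=\psi(1)\tau(y)$.

If $\sigma=\mathrm{id}$, then $A=A'$. So $\tau$ fixes a generating set and is the identity. ∎

*Proof of Theorem 4.2.* Assume the event of Lemma B.1. Every value occurs in every coordinate, since the indicator of a missing value would give an invalid tuple satisfied by the sample.

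Distinct coordinates $i,j$ induce distinct partitions of the sample. Otherwise $\mathbf 1[x_i=0]+\mathbf 1[x_j=a]$ would vanish on the sample for some $a$, although it does not vanish on $C$. Hence Step II finds exactly the $n$ segments.

Take an ordering in Step III and put $\sigma(j)=M(u_j)$. A solution defines functions $f_j$, where $f_j(a)$ is the value assigned to the label $G(u_j,a)\cap W_{u_j}$. Each systematic parity check involves $w$ coordinates. Applying Lemma B.1 to each bit of each check shows that $F(x)=(f_j(x_{\sigma(j)}))_j$ maps all of $C$ into $C$.

The map $F$ fixes both known IDs, so $g=F-F(0)$ fixes their nonzero difference $z$. By Lemma B.2, $g$ is an automorphism. Asymmetry forces $\sigma=\mathrm{id}$, and if $M$ is public we try only this ordering. Then $g$ is a scalar fixing $z$, so $g$ is the identity and $F(0)=0$. The true assignment is therefore the only solution.

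It remains to count asymmetric words. By Lemma B.2, automorphisms with the same $\sigma$ differ by a scalar. Fix one automorphism $g$ for each $\sigma\ne\mathrm{id}$ that occurs. We bound the probability that $gz$ is proportional to a uniform $z\in C$.

Replacing $g$ by its inverse if necessary, assume $\tau(y)=y^{2^e}$ with $e\le m/2$. The $2\times2$ minors of the pair $(z,gz)$ then have degree at most $\sqrt q+1$ in the message symbols. They do not all vanish identically. Indeed, choose $j$ with $\sigma(j)\ne j$ and $z$ with $z_{\sigma(j)}=0\ne z_j$. Then $gz\neq0$ but $(gz)_j=0$.

The Schwartz–Zippel lemma bounds the probability by $(\sqrt q+1)/q$. Summing over $\sigma$ and adding $\Pr[z=0]$ gives at most $2\,n!/\sqrt q$. ∎

## C Proof of Theorem 4.5, Part 1

**Proof sketch.** Once the attacker knows the labels of $k$ symbols of a codeword, it can find the matching anonymous user and learn the rest. For Latin squares, Miller's doubling argument [11] shows that logarithmically many starting symbols suffice. In a sparser code, a combination of learned symbols may belong to no codeword. We locate $k+1$ coordinates on which enough combinations do, and then run a doubling argument on the components of a graph.

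Assume for now that $M$ is known. Call a symbol $(j,a)$ *learned* when the attacker knows its label. The symbols of known IDs are learned. Whenever $k$ symbols of a codeword are learned, the lookup just described yields all its symbols. It suffices to show that all symbols of a fresh uniform $X\in C$ are learned with high probability.

For $x\in C$ and $A\subseteq[n]$, define
$$p_A(x)=\Pr[X_A=x_A],\qquad \rho_A(x)=\frac{p_A(x)}{\prod_{j\in A}p_j(x)},$$
where $p_j$ is the law of $X_j$ and $\rho_\emptyset=1$. Fix $0<\theta<1$. Call $x$ *typical* if, for all $j$, $A$ and $S$,
$$p_j(x)\ge\theta/q,\qquad \rho_{A\cup S}(x)\,\rho_{A\cap S}(x)\ge\theta\,\rho_A(x)\,\rho_S(x).\tag{1}$$

Each condition fails with probability at most $\theta$. For the second, failure means $p_{A\cup S}<\theta\,p_Ap_S/p_{A\cap S}$, and $p_Ap_S/p_{A\cap S}$ sums to at most one over the values of $x_{A\cup S}$. So $X$ is atypical with probability at most $(n+4^n)\theta$.

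If $|A|\le k$, then $p_A(x)\le q^{k-|A|}/|C|=Dq^{-|A|}$. A typical $x$ therefore satisfies
$$\rho_A(x)\le D\theta^{-k}\qquad(|A|\le k).\tag{2}$$

Put $K=\lceil\theta^{-k-1}D^{1/s}\rceil$. Call $S$ *dense* for $x$ if $1\le|S|\le k$ and $\rho_S(x)>K^{|S|-1}$. A dense set has at least two elements. Call a set *sparse* if it has no dense subset.

**Lemma C.1.** If $x$ is typical, every coordinate $i$ lies in a set of size $k+1$ that is sparse for $x$.

*Proof.* For $h=1,\dots,s$, choose a smallest dense set $S_h$ avoiding $e_1,\dots,e_{h-1}$, and choose $e_h\in S_h\setminus\{i\}$. If some choice is impossible, the remaining coordinates form a sparse set. This set contains $i$ and has at least $n-s+1\ge k+1$ elements, which proves the lemma.

Otherwise $|S_1|\le\dots\le|S_s|$, and no proper subset of any $S_h$ is dense. Start from $A=\emptyset$ and add $S_s,S_{s-1},\dots$ in turn. Define the *gain* of adding $S_h$ to be $|S_h\setminus A|$ if $S_h$ meets $A$, and $|S_h|-1$ otherwise.

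Since $e_h\notin A$, each gain $g$ is at least one, and the step adds at most $2g$ coordinates. Also $S_h\cap A$ is not dense. By (1), the step multiplies $\rho_A$ by more than $\theta K^g$.

Stop when the total gain first reaches or exceeds $s$. This takes at most $s$ steps, so
$$\rho_A>\theta^sK^s\ge D\theta^{-k}.$$
If we stop after one step, then $|A|\le k$. Otherwise put $z=|S_s|$. The first step adds $z$ coordinates and gains $z-1$. The intermediate steps gain at most $s-z$ in total, and the last step adds at most $z$ coordinates. Hence $|A|\le z+2(s-z)+z=2s\le k$. Both cases contradict (2). ∎

**Lemma C.2.** Fix a set $R$ of size $k+1$, a coordinate $i\in R$ and an integer $r\ge1$. With $kKr$ known IDs,
$$\Pr[R\text{ is sparse for }X\text{ and }(i,X_i)\text{ is not learned}]\le\frac{2^k\log_2(2q)+1}{r}.$$

*Proof.* Write $R=J\cup\{i,i'\}$ with $|J|=k-1$. Call a codeword *good* if $R$ is sparse for it. We build a graph on the $2q$ symbols of coordinates $i$ and $i'$, starting with no edges, in $r$ rounds.

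Each round uses $K$ fresh known IDs for each $j\in J$. Their $j$-th symbols $Y_{j,1},\dots,Y_{j,K}$ are independent with law $p_j$. A codeword $x$ is *hit* if $x_j\in\{Y_{j,1},\dots,Y_{j,K}\}$ for every $j\in J$. For each hit codeword, join $(i,x_i)$ to $(i',x_{i'})$. Learning one end of an edge gives $k$ symbols of its codeword, and hence the other end. So learning one vertex gives its whole component.

*One round.* Condition on the earlier rounds, and let $\Gamma(v)$ be the current component of $v$. Let $\beta$ be the probability that $X$ is good and its two ends lie in different components. Let $B$ be the set of such codewords with $|\Gamma(i,x_i)|\le|\Gamma(i',x_{i'})|$.

Fix $a$ with $\beta_a:=\Pr[X\in B\mid X_i=a]>0$. We claim that
$$\Pr[\text{some }x\in B\text{ with }x_i=a\text{ is hit}]\ge2^{1-k}\beta_a.\tag{3}$$
The proof is a second-moment argument, as in the mutual covering lemma [12].

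For a tuple $y$ indexed by $J$, at most one codeword $x$ has $x_i=a$ and $x_J=y$. Put $\phi(y)=\rho_{J\cup\{i\}}(x)$ if this codeword exists and lies in $B$, and put $\phi(y)=0$ otherwise. If $Y$ has law $\prod_{j\in J}p_j$, then $\mathbb E\phi(Y)=\beta_a$.

For $S\subseteq J$, the value $\mathbb E[\phi(Y)\mid Y_S=y_S]$ is zero unless $(a,y_S)$ extends to some $x\in B$. In that case it is at most $\rho_{S\cup\{i\}}(x)$, which is at most $K^{|S|}$ because $x$ is good. Consequently
$$\mathbb E\big[\mathbb E[\phi(Y)\mid Y_S]^2\big]\le K^{|S|}\beta_a.$$

Let $Z$ be the average of $\phi((Y_{j,h_j})_{j\in J})$ over $h\in[K]^J$. Two index tuples that agree exactly on $S$ contribute the displayed expectation to $\mathbb EZ^2$. Such pairs form a fraction at most $K^{-|S|}$ of all pairs. Thus $\mathbb EZ=\beta_a$ and $\mathbb EZ^2\le2^{k-1}\beta_a$. The inequality $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$ gives (3).

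*Doubling.* Consider the potential
$$\Phi=\mathbb E_X\big[\log_2|\Gamma(i,X_i)|+\log_2|\Gamma(i',X_{i'})|\big]\in[0,\,2\log_2(2q)].$$
The event in (3) at least doubles $|\Gamma(i,a)|$. Apply (3) also with $i$ and $i'$ exchanged. Together, the two cases show that a round raises $\Phi$ by at least $2^{1-k}\beta$ in expectation. Since $\beta$ never increases, after $r$ rounds we have
$$\mathbb E\beta\le2^k\log_2(2q)/r.$$

*Reaching the components.* We now use the remaining $Kr$ known IDs. For a final component $\Gamma$, let $\mu(\Gamma)$ and $\mu'(\Gamma)$ be its masses under $p_i$ and $p_{i'}$. Good codewords have $\rho_{\{i,i'\}}\le K$. Those with both ends in $\Gamma$ therefore have probability at most $K\mu(\Gamma)\mu'(\Gamma)$.

The new IDs miss $\Gamma$ with probability at most $(1-\mu(\Gamma))^{Kr}$. Since $\mu(1-\mu)^{Kr}\le1/(Kr)$, missed components contribute at most
$$\sum_\Gamma K\mu'(\Gamma)\,\mu(\Gamma)(1-\mu(\Gamma))^{Kr}\le1/r.$$
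Adding $\mathbb E\beta$ proves the lemma. ∎

*Completing the proof.* By Lemmas C.1 and C.2 and a union bound over $(i,R)$, some symbol of $X$ is unlearned with probability at most
$$(n+4^n)\theta+n2^n\,\frac{2^k\log_2(2q)+1}r.$$
Choose $\theta=\theta(n,\varepsilon)$ and $r=O_{n,\varepsilon}(\log q)$ to make this at most $\varepsilon/2$. The number of known IDs used is $kKr=O_{n,\varepsilon}(D^{1/s}\log q)$.

Now suppose $M$ is secret. Step II produces at most $n$ classes. Run the procedure for each of the at most $n^n$ assignments of a class to each coordinate, and discard any run that meets an inconsistency. One assignment reproduces the reader above.

Choose the reader that performs best on $O_{n,\varepsilon}(1)$ further known users. By Hoeffding's inequality and a union bound, this adds at most $\varepsilon/2$ to the expected error. ∎

## D Proofs of Theorem 4.4 and Theorem 4.5, Part 2

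Condition on $M$ and the known IDs. Let $H$ be a group of coordinatewise permutations $h=(h_1,\dots,h_n)$ that fix the known IDs. Define new lists by
$$G^h(u,h_{M(u)}(a))=G(u,a).$$
They have the same law as $G$. User $hx$ under $G^h$ has the same lists as user $x$ under $G$. The word extracted from any text is transformed by $h$.

Suppose $H$ preserves $C$. Apply a uniform $h\in H$ to the lists and to all IDs hidden from the attacker. This changes neither the law of the experiment nor the attacker's view. In reading, it makes the correct answer uniform on its orbit. In framing, it makes the extracted codeword uniform on its orbit, while the target stays fixed. Either way, the success probability is at most
$$\mathbb E\,\frac1{|HX|}=\frac{\text{number of orbits of }H\text{ on }C}{|C|}.\tag{4}$$

*Theorem 4.4, part 1.* Let $H$ consist of all coordinatewise permutations that fix the known symbols. It has at most $(\ell+1)^k$ orbits.

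*Part 2.* Let $x^0$ be the known ID, and let $H$ consist of the maps $x\mapsto x^0+\lambda(x-x^0)$ with $\lambda\ne0$. It has $1+(q^k-1)/(q-1)$ orbits.

*Part 3.* Take $H$ as in part 1. There are no hidden IDs, so $H$ need not preserve $C$. The target is uniform on any $k$ coordinates. By the same orbit count, the extracted word agrees with it there with probability at most $((\ell+1)/q)^k$. Framing requires agreement on at least $\binom{n-t}k$ sets of $k$ coordinates, and Markov's inequality gives the bound.

*Theorem 4.5, part 2.* Let $C_1\subseteq\mathbb F_{q_1}^n$ repeat one symbol in its first $d$ coordinates. On the other coordinates, let it carry an independent Reed–Solomon word of dimension $k-d$. Let $C_2$ be an $[n,k]$ Reed–Solomon code over $\mathbb F_{q_2}$, or a single word if $q_2=1$.

Pair the two codes coordinatewise. The result has distance $d$ and size $q_1^{k-d+1}q_2^k=q^k/q_1^{d-1}$. Let $H$ permute the repeated symbol while fixing its known values. Then (4) is at most $(\ell+1)/q_1$. ∎

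## E Calculations for the Concrete Codes

**Standard codes are full.** Take evaluation points $1,\alpha,\dots,\alpha^{n-1}$ with $\alpha$ primitive. Systematic matrices of the code are rescaled Cauchy matrices. Their ratios $A_{ij}A_{i'j'}/(A_{ij'}A_{i'j})$ are invariant under rescaling and equal cross-ratios of evaluation points. For a suitable information set, one such ratio is
$$\frac{(\alpha+\alpha^3)(1+\alpha^2)}{(1+\alpha)(\alpha^2+\alpha^3)}=\alpha+\alpha^{-1}.$$
If this lay in a proper subfield $\mathbb F_{q_0}$, then $\alpha^{q_0}\in\{\alpha,\alpha^{-1}\}$. That would give $q-1\le\sqrt q+1$, which is false for $q\ge8$.

**Asymmetric words of a full $[6,4]$ MDS code.** By Lemma B.2, the automorphism group modulo scalars embeds in $S_6$. A nonzero word that is not asymmetric therefore spans a line preserved by a subgroup of prime order $p$. Let $g$ generate this subgroup.

Suppose $\tau=\mathrm{id}$. Then $g$ induces an element of order $p$ in $\mathrm{PGL}_2(q)$, which permutes the six distinct points given by the parity-check columns. It fixes at most two points, and at most one if $p=2$. So $\sigma$ has cycle type $(2,2,2)$, $(3,3)$ or $(5,1)$. These types account for 15, 20 and 36 subgroups of $S_6$. The last is impossible for $q=32$, since $5\nmid|\mathrm{PGL}_2(32)|$.

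An eigenspace of dimension three would contain a nonzero codeword vanishing on two cycles, and hence on at least four positions. This contradicts $d=3$. So $g$ preserves at most $2(q+1)$ lines.

Suppose instead that $\tau\ne\mathrm{id}$, with fixed field $\mathbb F_{q_0}$, where $q=q_0^p$. Since $g^p$ is a scalar, all $\lambda$ with $gz=\lambda z$ for some $z\ne0$ have the same norm. By Hilbert's Theorem 90, every preserved line is spanned by a vector of a single space $\{z:gz=\lambda_0z\}$. This space has dimension at most four over $\mathbb F_{q_0}$, so there are at most $(q_0^4-1)/(q_0-1)$ such lines. For $q=32$ we have $p=5$, with 36 subgroups. For $q=256$ we have $p=2$, with 75 subgroups.

The fraction of nonzero words that are not asymmetric is thus at most
$$\frac{35\cdot66+36\cdot15}{33825}<0.085\quad(q=32),\qquad \frac{71\cdot514+75\cdot4369}{16843009}<0.0217\quad(q=256).$$
Adding $q^{-4}$ for equal IDs and $\varepsilon_N<0.008$ gives the last row of the table in Section 5.
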